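# An elementary convergence proof for lifted polytope methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the two conitope algorithms of Jungers, Guglielmi and Cicone are exact: for a finite irreducible set of matrices and a positive initial lower bound, their lower and upper bounds converge to the joint spectral radius. If the first algorithm restarts infinitely often, its upper bound is read at the end of each run; an example shows that the full sequence need not converge. The proof uses one averaging inequality and compactness, and it accounts for pruning and rescaling. We also prove directly that finite, irreducible, asymptotically simple sets have extremal conitopes with rank one vertices.

## I. Introduction

A finite set $\mathcal M$ of $n\times n$ matrices over $\mathbb F=\mathbb R$ or $\mathbb C$ defines the switching system
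$$x_{t}=A_tx_{t-1},\qquad A_t\in\mathcal M .$$
We regard a *product* $P=A_k\cdots A_1$ as a word of length $|P|=k$. The empty product is $I$, and $\|\cdot\|$ is the Euclidean operator norm.

**Definition 1 (Joint spectral radius [17]).**
$$\rho(\mathcal M)=\lim_{k\to\infty}\ \max_{|P|=k}\|P\|^{1/k}.$$

All trajectories tend to zero exactly when $\rho(\mathcal M)<1$ (see [12]). Writing $\rho(P)$ for the spectral radius, submultiplicativity gives
$$\max_{|P|=k}\rho(P)\le\rho(\mathcal M)^k\le\max_{|P|=k}\|P\|.\tag{1}$$

The set is *irreducible* if its only common invariant subspaces are $0$ and $\mathbb F^n$. Every set has a block triangular form with irreducible diagonal blocks, and $\rho(\mathcal M)$ is the largest of their joint spectral radii. As in [1], a reducible set is therefore treated block by block.

### A. Extremal norms

A norm is *extremal* if no matrix of $\mathcal M$ expands it by more than $\rho(\mathcal M)$. Polytope algorithms [15, 10, 9] try to build the unit ball of such a norm by repeatedly adjoining the images of its vertices. Guglielmi, Wirth and Zennaro [10] gave a sufficient condition for finitely many vertices to be enough. Guglielmi and Protasov [9] obtained convergent bounds and a termination criterion for algorithms of this kind.

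### B. Invariant cones

The *semidefinite lifting* [5, 16] of a matrix $P$ is the linear map $\widetilde PX=PXP^*$ on self-adjoint matrices over $\mathbb F$. It preserves the semidefinite order $\preceq$. A vector lifts to $\widetilde v=vv^*$, or to $\mathrm{Re}(vv^*)$ when $\mathbb F=\mathbb R$ and $v$ is complex.

**Definition 2 (Conitope [1]).** For a set $U$ of positive semidefinite matrices, put
$$\mathrm{Coni}(U)=\{X:\ 0\preceq X\preceq X'\text{ for some }X'\in\mathrm{conv}\,U\}.$$
If $U$ is finite, $K=\mathrm{Coni}(U)$ is a *conitope*. If $K$ contains a positive definite matrix, it defines the norm $|X|_K=\min\{\lambda\ge0:X\in\lambda K\}$ on the cone. Such a $K$ is *extremal* if $\widetilde AK\subset\rho(\mathcal M)^2K$ for all $A\in\mathcal M$.

## II. Plan

Jungers, Guglielmi and Cicone [1] introduced two algorithms that construct conitopes. Their main theorem [1, Theorem 3] asserts that the resulting bounds converge to $\rho(\mathcal M)$. Our comparisons refer to [1]; we have not had access to the text of the journal version [2].

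Their argument draws on four outside results: the Berger–Wang theorem [4], an eigenvalue perturbation inequality of Elsner [8], the Perron–Frobenius theorem for cones, and the boundedness of normalized irreducible semigroups. It also leaves implicit why pruning and rescaling do not spoil convergence.

We assume none of these four results. Our tools are the Bolzano–Weierstrass theorem, König's lemma and the continuity of eigenvalues. There are two main simplifications.

- One averaging inequality gives boundedness of the products, the end of the preprocessing, and the restart after a wrong candidate.
- Every product in a bounded semigroup is close to a short one. Hence a fixed number of steps makes *any* conitope almost invariant. This handles the upper bounds of both algorithms, without requiring the conitopes to converge.

Several ingredients are borrowed. The function $\nu$ below is Barabanov's construction [3], carried over to the cone. The recurrence argument is a qualitative form of Elsner's [8]; see also [7, Section 8.1]. Morris [14] proved a much faster rate than our (8) by ergodic theory, but for exhaustive search rather than a pruned search.

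Section III recalls the algorithms, and Section IV contains the convergence theorem. Section V treats the finiteness theorem of [1], and Section VI gives the example on restarts. Both theorems are proved in the Appendix.

## III. The algorithms

### A. Computing the joint spectral radius

**Definition 3.** The *value* of a nonempty product $P$ is $\rho(P)^{1/|P|}$. A product of value $\rho(\mathcal M)$ is *spectrum-maximizing* (an SMP).

Both algorithms store the value $C$ of some product, a nonzero matrix $X_0\succeq0$, and a finite set $U$ of points
$$u_P=C^{-2|P|}\widetilde PX_0,$$
each labelled by its product $P$. Initially $U=\{X_0\}$. Since the algorithms divide by $C$, they require $C>0$.

An *extension* forms $W=\{u_{AP}:A\in\mathcal M,\ u_P\in U\}$ and replaces $U$ by a subset of $U\cup W$ that generates $\mathrm{Coni}(U\cup W)$. In [1] the subset is minimal; our proof allows any choice.

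A *pass* computes, with $K=\mathrm{Coni}(U)$,
$$B=\max_{w\in W}|w|_K,\qquad Y=BC,$$
and then performs an extension. The algorithm stops if $B=1$. Since the maps $\widetilde A$ are linear and preserve order,
$$BC^2=\min\{b\ge 0:\ \widetilde AK\subset bK\text{ for all }A\in\mathcal M\}.\tag{2}$$

### B. Two algorithms

**Algorithm 1.** Each *run* has three steps.

1. Choose a candidate product. Let $C$ be its value and $X_0$ the lifting of one of its leading eigenvectors. Successive candidates come from exhaustive searches up to lengths that tend to infinity.
2. Extend until $\mathrm{Coni}(U)$ contains a positive definite matrix. Put $U_0=U$.
3. Perform passes. After each one, start a new run if $D=\max_{u\in U_0}|u|_{\mathrm{Coni}(U)}<1$.

**Algorithm 2.** Start with $X_0=I$ and $C=\max_{A\in\mathcal M}\rho(A)$, or any positive value of a product. Repeat the following steps.

1. Perform a pass.
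2. If some subproduct (block of consecutive factors) of a label in $W$ has value above $C$, raise $C$ to the largest such value.
3. Recompute the stored points $u_P$ with the current $C$. Pruned points are not restored.

## IV. Bounds and convergence results

Dividing $\mathcal M$ by a positive constant divides $C$ and $Y$ by that constant and changes nothing else. In the three propositions below, $\mathcal M$ is irreducible and $\rho(\mathcal M)=1$.

Let $T$ be the average of the maps $\widetilde Q$ over all products with $0\le |Q|<n$. For $X\succeq0$ put
$$\nu(X)=\limsup_{k\to\infty}\ \max_{|P|=k}\ \operatorname{tr}\widetilde PX .$$

**Proposition 1.** *There is $c>0$ such that*
$$TX\succeq c\,(\operatorname{tr}X)\,I\qquad\text{for all }X\succeq0,\tag{3}$$
*and $\|P\|^2\le1/c$ for every product $P$. The function $\nu$ is monotone, convex and positively homogeneous, and*
$$\max_{A\in\mathcal M}\nu(\widetilde AX)=\nu(X),\tag{4}$$
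$$c\operatorname{tr}X\le\nu(X)\le c^{-1}\operatorname{tr}X.\tag{5}$$

*Proof.* For $x\ne0$, the span of $\{Qx:|Q|\le k\}$ grows with $k$ until it is invariant, so it is $\mathbb F^n$ for $k=n-1$. Thus $y^*T(xx^*)y$, the average of $|y^*Qx|^2$, is positive for all unit vectors $x,y$. Let $c$ be its minimum. The spectral decomposition of $X$ gives (3).

Fix $P$ and put $\kappa=c\|P\|^2$. By (3), $T\widetilde PI\succeq\kappa I$, so $(T\widetilde P)^kI\succeq\kappa^kI$. The left side is an average of matrices $RR^*$ with $|R|\le k(|P|+n)$. It grows subexponentially in $k$ because $\rho(\mathcal M)\le1$. Hence $\kappa\le1$.

This gives the upper estimate in (5). Monotonicity, convexity and homogeneity are clear, and (4) holds because a finite maximum commutes with $\limsup$. Finally, $\nu(I)\ge1$ by (1), so $\nu(X)\ge\nu(TX)\ge c\operatorname{tr}X$. ∎

Write $\nu(K)$ for the maximum of $\nu$ on a conitope $K$. It is attained on every finite generating set of $K$, so pruning always keeps a maximizer.

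Next put $F(K)=\mathrm{Coni}\big(K\cup\bigcup_{A\in\mathcal M}\widetilde AK\big)$. This map preserves inclusions and commutes with positive scalars. Its iterates are
$$F^m(K)=\mathrm{Coni}\{\widetilde PX:\ X\in K,\ |P|\le m\}.$$

**Proposition 2.** *For every $\varepsilon>0$ there is an $N$ with the following property. If $\gamma\ge1$ and the conitopes $K_0,\dots,K_N$ satisfy*
$$\gamma^{-1}F(K_s)\subset K_{s+1}\subset\gamma F(K_s)\qquad(0\le s<N),\tag{6}$$
*then $F(K_N)\subset(1+\varepsilon)\gamma^{2N}K_N$.*

*Proof.* The maps $\widetilde P$ form a bounded set in a finite dimensional space, so finitely many of them approximate all the others to any given accuracy. Choose $N\ge n$ so that for every product $P$ there is a product $R$ with $|R|\le N$ and $\|\widetilde PX-\widetilde RX\|\le\varepsilon c\operatorname{tr}X$ for all $X\succeq0$. By (3),
$$\widetilde PX\preceq\widetilde RX+\varepsilon\,TX .$$
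For $X\in K_0$, both $\widetilde RX$ and $TX$ lie in $F^N(K_0)$. Hence $F^{N+1}(K_0)\subset(1+\varepsilon)F^N(K_0)$, and
$$F(K_N)\subset\gamma^NF^{N+1}(K_0)\subset(1+\varepsilon)\gamma^NF^N(K_0)\subset(1+\varepsilon)\gamma^{2N}K_N.\qquad∎$$

**Proposition 3.** *Let $A_1,A_2,\ldots\in\mathcal M$ and $P_t=A_t\cdots A_1$. Every infinite set of positive integers contains a sequence with $t_{k+1}\ge2t_k$ such that $P_{t_k}$ has a limit $Z$, and the blocks $H_k=A_{t_{k+1}}\cdots A_{t_k+1}$ have a limit point $H$ with $HZ=Z$.*

*Proof.* The products are bounded, so $Z$ and $H$ exist. Pass to the limit in $H_kP_{t_k}=P_{t_{k+1}}$. ∎

**Theorem 1** ([1, Theorem 3]). *Let $\mathcal M$ be finite and irreducible, and let the initial $C$ be positive. In both algorithms $C\le\rho(\mathcal M)\le Y$ at every pass, with equalities when the algorithm stops. If it does not stop, then*
$$C\to\rho(\mathcal M)\qquad\text{and}\qquad Y\to\rho(\mathcal M).$$
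*If Algorithm 1 has infinitely many runs, $Y$ is read at the last pass of each run.*

**Remark 1.** The statement in [1] does not specify how $Y$ is followed across restarts. Section VI shows that it would be false for the sequence of all passes. By Theorem 1, the best upper bound found so far converges to $\rho(\mathcal M)$ however many restarts occur.

**Remark 2.** If Algorithm 2 is applied to a reducible set without splitting it into blocks, [1, Remark 3] claims convergence of the lower bound only. The Appendix proves this too, for a positive initial $C$.

## V. Finiteness results

### A. Asymptotic simplicity

Normalize $\rho(\mathcal M)=1$. Following [10], a *leading eigenvector of $\mathcal M$* is an eigenvector, with eigenvalue of modulus one, of a matrix in the closure of the set of nonempty products.

**Definition 4.** An irreducible set is *asymptotically simple* if it has an SMP $S$ with a single leading eigenvector up to scalars, and every leading eigenvector of $\mathcal M$ is a leading eigenvector of $S$ or of a cyclic permutation of $S$.

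### B. Extremal conitope norms

Write $\mathrm{absco}\,V$ for the set of finite sums $\sum\alpha_ww$ with $w\in V$, $\alpha_w\in\mathbb F$ and $\sum|\alpha_w|\le1$.

**Lemma 1.** *If $V\subset\mathbb F^n$ and $x\in\mathrm{absco}\,V$, then $\widetilde x\in\mathrm{Coni}\{\widetilde w:w\in V\}$.*

*Proof.* Write $x=\sum\alpha_ww$ as above. For every $y$, the Cauchy–Schwarz inequality gives
$$|y^*x|^2\le\sum|\alpha_w|\,|y^*w|^2.\tag{7}$$
That is, $\widetilde x\preceq\sum|\alpha_w|\widetilde w$. ∎

**Theorem 2** ([1, Theorem 5]). *A finite, irreducible, asymptotically simple set has an extremal conitope whose vertices have rank one. Algorithm 1 stops when run with the candidate $S$ of Definition 4.*

The idea of following trajectories that leave the cycle of leading eigenvectors comes from [10] and [1]. Our proof does not assume the polytope theorem of [10]; it obtains an invariant polytope along the way.

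**Remark 3.** By (7), the lifted vertices of an invariant balanced polytope always generate an invariant conitope. This corrects [1, Remark 4]. In the supporting Example 3 of [1], the tested point is, as printed, the lifted vertex $\widetilde v_4$ itself.

## VI. An example

This section only justifies Remark 1. It uses two published facts.

- For some $\alpha>0$, the pair $\begin{pmatrix}1&1\\0&1\end{pmatrix},\ \alpha\begin{pmatrix}1&0\\1&1\end{pmatrix}$ has no SMP [6].
- A finite set of real matrices has an SMP if it has an extremal norm whose unit ball is a polytope [11, 13].

Let $\{A_1,A_2\}$ be this pair, normalized to have joint spectral radius one. It is irreducible, and its products have real eigenvalues. By the proof of Theorem 1, Algorithm 1 has infinitely many runs. The first pass of each run uses the conitope generated by the liftings of $v$, $A_1v/C$ and $A_2v/C$, where $v$ may be taken to be a real unit vector.

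Suppose that the first-pass values of $Y$ tended to $1$. Since $C\to1$, a subsequential limit in (2) would give an invariant conitope generated by the liftings of $w_0=v$, $w_1=A_1v$ and $w_2=A_2v$, for some unit vector $v$. These vectors span $\mathbb R^2$, so $y\mapsto\max_i|y^*w_i|$ would be an extremal polygonal norm for the transposed pair. That pair, and hence the original one, would have an SMP. This is a contradiction.

## VII. Conclusion

For finite irreducible sets, convergence has two causes. Pruning always preserves a product of maximal growth, which drives the lower bound of Algorithm 2. A bounded number of passes at nearly the right scale makes any conitope nearly invariant, which drives both upper bounds. Both arguments use compactness, so they give no explicit number of passes for a prescribed accuracy.

## Appendix

### Proof of Theorem 1

Normalize $\rho(\mathcal M)=1$. Then $C\le1$ by (1). By (2) and (4), $0<\nu(K)\le BC^2\nu(K)$. Hence $BC^2\ge1$ and $Y\ge1$, and $B=1$ forces $C=Y=1$. From now on, suppose that the algorithm does not stop.

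**Algorithm 2, lower bound.** Let $C_t$ and $K_t$ be the bound and the conitope after $t$ iterations. We prove that the $t$-th power of $C_t$ tends to one:
$$(C_t)^{t}\to1.\tag{8}$$
Since $C_t$ is nondecreasing, we may assume that $C_t<1$ for all $t$.

Call a product $P$ of length $t$ *good* if it is a stored label after $t$ iterations and $\nu(\widetilde PI)=\nu(I)$. The empty product is good. In pass $t+1$, every point $u_Q\in U\cup W$ satisfies
$$\nu(u_Q)=C_t^{-2|Q|}\,\nu(\widetilde QI)\le C_t^{-2t-2}\,\nu(I),$$
with equality exactly when $|Q|=t+1$ and $\nu(\widetilde QI)=\nu(I)$. If $P$ is good of length $t$, then by (4) some $Q=AP$ gives equality. Pruning keeps a maximizer of $\nu$, so good products of every length exist.

If $AP$ is good, it was just created from the stored label $P$, and $P$ is good by (4). König's lemma therefore gives a sequence $A_1,A_2,\dots$ for which every $P_t=A_t\cdots A_1$ is good.

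Apply Proposition 3 to any infinite set of times. By (5), the $P_t$ are bounded away from zero, so $Z\ne0$. Then $HZ=Z$ gives $\rho(H)\ge1$. The block $H_k$ is examined in iteration $t=t_{k+1}$ and has length at least $t/2$, so
$$\rho(H_k)\le(C_t)^{|H_k|}\le(C_t)^{t/2}\le1 .$$
By continuity of the spectral radius, $(C_t)^t\to1$ along a subsequence of the chosen times. The set of times was arbitrary, so (8) follows.

**Algorithm 2, upper bound.** The extension in pass $t+1$ turns $K_t$ into a conitope between $F(K_t)$ and $C_t^{-2}F(K_t)$. Rescaling then multiplies each $u_P$ by $(C_t/C_{t+1})^{2|P|}$, which lies in $[C_t^{2t+2},1]$. Thus the inclusions (6) hold at step $t$ with $\gamma=C_t^{-2t-2}$, which tends to $1$ by (8).

Apply Proposition 2 to $K_{t-N},\dots,K_t$. By (2), $\limsup BC^2\le1+\varepsilon$ for every $\varepsilon>0$. Hence $Y\to1$.

**Algorithm 1, a single run.** After $r$ extensions the conitope is $K=\mathrm{Coni}\{u_P:|P|\le r\}$. For $r=n-1$ it contains the positive definite matrix $TX_0$, so step 2 ends. By (4), $\nu(K)=C^{-2r}\nu(X_0)$. Each extension satisfies (6) with $\gamma=C^{-2}$.

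- If $C=1$, then $\nu(K)$ is constant. As $U_0\subset DK$, we have $D\ge1$, so there is no restart. Proposition 2 with $\gamma=1$ gives $Y\to1$.
- If $C<1$, then $\nu(K)$ grows geometrically. By (5), an endless run would produce points $X\in K$ of arbitrarily large trace. After $n$ more passes, $K$ contains $TX\succeq c(\operatorname{tr}X)I$. This forces $D<1$, so the run ends in a restart.

**Algorithm 1, infinitely many runs.** In this remaining case every run has $C<1$, so the exhaustive searches show that no SMP exists. The result for Algorithm 2, started from the value of the first candidate, shows that the values of products have supremum $1$. Hence $C\to1$. By Proposition 2 with $\gamma=C^{-2}$, it now suffices to show that the lengths of the runs tend to infinity.

Suppose instead that infinitely many runs restart within $r$ extensions. In each of them, scale $X_0$ to have trace one. At the restart,
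$$X_0\preceq D\sum_{|P|\le r}\lambda_Pu_P$$
with $D<1$ and a probability vector $\lambda$. Move the term of the empty product to the left. Since $D(1-\lambda_I)<1-D\lambda_I$, we obtain
$$X_0\preceq C^{-2r}\sum_{1\le|P|\le r}\mu_P\widetilde PX_0$$
for a probability vector $\mu$. Along a subsequence of runs, $X_0$ and $\mu$ converge. In the limit, $X\preceq\Phi X$, where $X\succeq0$ has trace one and $\Phi=\sum\mu_P\widetilde P$.

It follows that $\nu(X)\le\nu(\Phi^jX)$ for every $j$. But $\Phi^jX$ is a convex combination of points $\widetilde QX$, each with $\nu(\widetilde QX)\le\nu(X)$. So equality holds for every term of positive weight. Choosing $P$ with $\mu_P>0$, we get $\nu(\widetilde P^jX)=\nu(X)>0$ for all $j$. Thus $P^j\not\to0$, so $\rho(P)=1$ and $P$ is an SMP. This is a contradiction. ∎

### Proof of Remark 2

Let $\rho(\mathcal M)=1$. Choose an invariant subspace $E$ of largest dimension such that the set induced on $\mathbb F^n/E$ has joint spectral radius one. Let $\pi$ be the quotient map, identified with the orthogonal projection onto $E^\perp$, and let $\bar P$ be the map induced by $P$.

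The induced set is either irreducible, or block triangular with one irreducible block and a quotient block of joint spectral radius below one. Products of an irreducible block are bounded, since that part of Proposition 1 used only $\rho\le1$. The off-diagonal block of a product is then bounded by a geometric series. So the $\bar P$ are bounded.

Define $\nu$ using $\operatorname{tr}(\pi PXP^*\pi^*)$ in place of $\operatorname{tr}\widetilde PX$. It is again monotone, convex and homogeneous, and it satisfies (4). Moreover, $\nu(I)\ge1$ and $\nu(\widetilde PI)\le\mathrm{const}\cdot\|\bar P\|^2$. The first paragraph of the preceding proof and the proof of (8) now apply, using Proposition 3 for the induced products and the inequality $\rho(\bar H_k)\le\rho(H_k)$. ∎

### Proof of Theorem 2

Let $\rho(\mathcal M)=1$, let $v$ be the leading eigenvector of $S=A_p\cdots A_1$, and put $v_j=A_j\cdots A_1v$ for $0\le j<p$. If $\mathcal M$ is real, then $\bar v$ is proportional to $v$, so we take $v$ real. Up to scalars, the $v_j$ are the leading eigenvectors of the cyclic permutations of $S$, and hence all the leading eigenvectors of $\mathcal M$.

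The orbit $O=\{Pv:|P|\ge0\}$ is bounded and spans $\mathbb F^n$. So the gauge $|\cdot|$ of $\mathrm{absco}\,O$ is a norm that no product increases. Its supremum on $O$ is one, so $|v|=1$. Since $|Sv|=|v|$, all $|v_j|=1$. Call a vector *cyclic* if it equals $\omega v_j$ for some $j$ and some scalar $\omega$ of modulus one. Every leading eigenvector of $\mathcal M$ in $\mathbb F^n$ of norm one is cyclic.

**Claim.** *If $y\in O$ is not cyclic, then $|Py|<1$ for all sufficiently long products $P$.*

Otherwise, König's lemma gives an infinite product with $|P_ty|=1$ for all $t\ge0$. Take $Z$ and $H$ from Proposition 3. The unit vector $Zy$ is fixed by $H$, so it is cyclic. Follow the cycle to $v$, and then the product that leads from $v$ to $y$. This gives a product $R$ with $RZy=\omega y$, where $\omega$ has modulus one. Since $RZ$ is a limit of nonempty products, $y$ is a leading eigenvector of norm one. So $y$ is cyclic, a contradiction that proves the claim.

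Apply the claim to the finitely many noncyclic vectors $y=Av_j$ with $A\in\mathcal M$. We obtain $m\ge n$ and $\theta<1$ such that $|Py|\le\theta$ for all of them whenever $|P|\ge m$. Put
$$V=\{Qv:|Q|\le m+p\}.$$
By considering the first noncyclic point of a trajectory, we see that each point of $O$ either is a unimodular multiple of a point of $V$ or has norm at most $\theta$.

The set $V$ spans $\mathbb F^n$, so $\mathrm{absco}\,V$ defines a norm $|\cdot|_V$. Let $s=\sup_{x\in O}|x|_V<\infty$. Then $|x|_V\le s|x|$ for all $x$, and the alternative above gives $s\le\max(1,\theta s)$. Hence $s\le1$, and $AV\subset O\subset\mathrm{absco}\,V$ for every $A\in\mathcal M$.

By Lemma 1, the conitope $\mathrm{Coni}\{ww^*:w\in V,\ w\ne0\}$ is invariant. It contains a positive definite matrix because $V$ spans $\mathbb F^n$, so it is extremal, and its generators have rank one. Algorithm 1 with candidate $S$ reaches it within $m+p$ extensions and then stops. ∎
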